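# Sparse erasure recovery matrices near the Singleton bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure recovery matrix with $m$ rows can restore at most $m$ erased frame coefficients. We show that this limit can be approached by a deterministic sparse matrix whose recovery procedure is both stable and fast. For fixed $\varepsilon>0$ and all large $N$, we construct a real $N\times N$ matrix with $O(1)$ nonzero entries in each row and column. For every $m$, its first $m$ rows recover any $L\le m-\varepsilon N$ erasures at known locations, using $O(L)$ arithmetic operations per bit of accuracy. The recovery amplifies arbitrary noise by a bounded factor in $\ell^1$, and uncorrelated noise by a bounded factor in mean square. The associated frames are well conditioned and can be applied in $O(N)$ operations per bit. For erasures that occur in packets of a suitable constant size, a second construction comes arbitrarily close to the least possible mean square error per transmitted coefficient. The implied constants depend on $\varepsilon$ and are very large.

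*Keywords:* Frames, erasures, erasure recovery matrices, expander graphs, noise amplification

## 1. Introduction

A redundant frame allows a receiver to reconstruct a signal after some of its $N$ frame coefficients are lost. Han, Larson, Scholze and Sun [15] study a method in which the receiver holds an $m\times N$ *erasure recovery matrix* $M$ that annihilates every coefficient sequence. The receiver restores $L$ lost coefficients by solving an $L\times L$ system, and does not need to know the encoding frame. For Gaussian $M$ with $m\ge CL\log(eN/L)$, they bound the amplification of sparse noise. Their experiments suggest that recovery remains stable for dense noise, and for $L$ much closer to the Singleton bound $L\le m$.

It is natural to ask whether a single matrix can be fast, stable, and able to recover nearly $m$ erasures in arbitrary positions. The known methods each give up one of these properties. Fourier matrices attain the Singleton bound, but have exponentially ill-conditioned submatrices [18]. Gaussian frames are stable within $\varepsilon N$ of the bound, even in the Euclidean operator norm [20], but they are random and dense. Adjacency matrices of lossless expanders are deterministic, sparse and stable in $\ell^1$ [4, 6], but their guarantees require $L$ to be a small fraction of $m$. The equiangular frames of [9] withstand a large proportion of erasures, with unbounded redundancy. The results of [8, 14] concern random signals or random erasures.

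For finite alphabets, linear time codes near the Singleton bound were found by Alon, Edmonds and Luby [1] and by Guruswami and Indyk [11]. They bundle many symbols into a packet which can only be lost as a whole, and this spreads the erasures evenly over many small codes. The device is not available when individual real coefficients are erased.

In this article we answer the question affirmatively, with stability measured in $\ell^1$ or in mean square. For fixed $\varepsilon>0$, Theorem 3.2 gives a deterministic sparse matrix that recovers every set of $L\le m-\varepsilon N$ erasures at known locations. Its noise amplification is independent of $N$. The receiver reads $O(L)$ surviving coefficients and performs $O(L)$ operations per bit of accuracy. We know of no earlier deterministic construction with bounded mean square amplification in this range, regardless of running time.

The construction places each coefficient in several small blocks of checks, with weights of very different sizes. Rescaling the blocks changes the block in which a given coefficient is most visible. Once the erasures are known, the receiver uses this freedom to distribute them among the blocks. The scaling is found by an ascending auction, as in [7]. Scaling a matrix toward diagonal dominance by the prices of an assignment problem goes back to Olschowka and Neumaier [17], and our price changes resemble chip-firing on a graph [2]. The main point here is that one fixed system of weights, with bounded prices, handles all but a small part of *every* erasure set. A lossless expander handles the remaining part.

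Section 2 contains background, and Section 3 states the main theorem. The matrix is constructed in Section 4, and the theorem is proved in Section 5. In Section 6 we derive the consequences for frames and show that a surplus of rows proportional to $N-m$ is necessary. We also treat packet erasures, for which the optimal constant can be approached.

## 2. Frames, erasures and expanders

A sequence $\{g_j\}_{j=1}^N$ in $\mathbb R^n$ is a *frame* with bounds $A_1,A_2>0$ if its *analysis operator* $\Theta f=(\langle f,g_j\rangle)_{j=1}^N$ satisfies
$$A_1\|f\|_2^2\le\|\Theta f\|_2^2\le A_2\|f\|_2^2\qquad\forall f\in\mathbb R^n.$$
It is *Parseval* if $\Theta$ is an isometry. We write $[N]=\{1,\dots,N\}$. For $\Lambda\subset[N]$, $c_\Lambda$ is the restriction of a vector $c$ to $\Lambda$, and $M_\Lambda$ consists of the corresponding columns of a matrix $M$.

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator norms on $\ell^1$ and $\ell^2$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Thus $\|M\|_1$ is the largest $\ell^1$ norm of a column.

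Constants denoted by $C$, or implied by $O(\cdot)$, depend only on fixed parameters such as $\varepsilon$. They never depend on $N$, $m$ or $\Lambda$. We call a matrix *sparse* if each row and column has $O(1)$ nonzero entries, each of size $O(1)$. Sparse matrices have bounded norms on $\ell^1$ and $\ell^2$. Sums and products of boundedly many of them are sparse.

Running times count arithmetic operations, comparisons and memory accesses. The matrix and the working arrays are set up once in advance.

We use three known results.

**Lemma 2.1** (Lossless expanders [6]). *For each $\beta\in(0,1)$ there are $d\in\mathbb N$ and $\theta>0$ with the following property. For all large $N$, one can construct in deterministic polynomial time a bipartite graph with left vertex set $[N]$, left degree $d$, at most $2\beta N$ right vertices, and right degrees at most $2d/\beta$. Every $S\subset[N]$ with $|S|\le\theta N$ has at least $\frac{31}{32}d|S|$ neighbors.*

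To obtain the bound on right degrees, start with at most $\beta N$ right vertices and split them into vertices of degree at most $\lceil d/\beta\rceil$. This does not reduce expansion.

**Lemma 2.2** (Spectral expanders [10]). *For each perfect square $h$ and each $j\ge1$, there is an explicit list of $8^j$ permutations of $[h]$ whose average has norm at most $\lambda_j=(5\sqrt2/8)^j$ on the vectors of mean zero. In particular, if none of them maps a point of $X\subset[h]$ into $X'\subset[h]$, then $|X||X'|\le\lambda_j^2h^2$.*

The permutations are the words of length $j$ in the eight generators of the Margulis–Gabber–Galil graph. The last assertion is the expander mixing lemma.

**Lemma 2.3** (Beck–Fiala [3]). *Let $H$ be a zero-one matrix with $N$ columns, each containing at most $t$ ones, and let $x\in[0,1]^N$ be rational. One can find in polynomial time $z\in\{0,1\}^N$ with $\|H(z-x)\|_\infty\le t$.*

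## 3. Sparse erasure recovery matrices

An erasure recovery matrix in the sense of [15] annihilates the range of the analysis operator, and its columns are independent on each admissible erasure set. The following definition makes the second requirement quantitative.

**Definition 3.1.** A *recovery operator* for $(M,\Lambda)$ is a matrix $\Delta$ such that $c_\Lambda=\Delta c_{\Lambda^c}$ for all $c\in\ker M$.

If the surviving coefficients contain additive noise $e$, then the error in the restored coefficients is $\Delta e$.

**Theorem 3.2.** *Let $0<\varepsilon<1$. For all large $N$, one can construct in deterministic polynomial time a sparse rational $N\times N$ matrix $\mathbf M$ with the following properties. Let $\varepsilon N\le m<N$, and let $M$ consist of the first $m$ rows of $\mathbf M$.*

1. *For every $\Lambda\subset[N]$ with $L=|\Lambda|\le m-\varepsilon N$, there is a recovery operator $\Delta$ for $(M,\Lambda)$ with $\|\Delta\|_1\le C$ and at most $CL$ nonzero columns.*
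2. *Given such a set $\Lambda$, a vector $x\in\mathbb R^{\Lambda^c}$ and an integer $k\ge1$, one can compute $\Delta x$ with $\ell^1$ error at most $2^{-k}\|\Delta x\|_1$ in $CLk$ operations. This includes all work that depends on $\Lambda$.*
3. *The space $\ker M$ is the range of the analysis operator $\Theta$ of a frame for $\mathbb R^{N-m}$ with bounds $1$ and $C$. The last $N-m$ entries of $\Theta f$ are those of $f$. One can compute $\Theta f$ with Euclidean error at most $2^{-k}\|f\|_2$ in $CNk$ operations.*

*The constant $C$ depends only on $\varepsilon$.*

The first two assertions reduce to finding a sparse approximate left inverse.

**Lemma 3.3.** *Suppose that $M$ and $Z$ are sparse, that $\|I-ZM_\Lambda\|_1\le\frac12$, and that $Z$ can be computed from $\Lambda$ in $O(|\Lambda|)$ operations. Then assertions (1) and (2) of Theorem 3.2 hold for $(M,\Lambda)$.*

**Proof.** The matrix $ZM_\Lambda$ has an inverse of $\ell^1$ norm at most $2$. If $c\in\ker M$, then $M_\Lambda c_\Lambda=-M_{\Lambda^c}c_{\Lambda^c}$. Hence
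$$\Delta=-(ZM_\Lambda)^{-1}ZM_{\Lambda^c}$$
is a recovery operator. The matrix $ZM_{\Lambda^c}$ is sparse and has $L$ rows, which proves (1). Starting from $z_0=0$, set
$$z_{k+1}=(I-ZM_\Lambda)z_k-ZM_{\Lambda^c}x.$$
Each step takes $O(L)$ operations and at least halves the $\ell^1$ distance to the fixed point $\Delta x$. □

## 4. Construction of the matrix

We may assume that $\varepsilon$ is rational. The first rows of $\mathbf M$ come from a lossless expander and will recover small erasure sets. The signs and the diagonal term below are used only to make encoding fast.

**Construction Algorithm 1.** Let $q=2^{12}$ and $\beta=\varepsilon/(8q)$.

**Step 1.** Take the graph of Lemma 2.1, with its constants $d$ and $\theta$. Let $p$ be $q$ times the number of right vertices, so that $p\le2\beta qN=\varepsilon N/4$.

**Step 2.** Choose $p$ left vertices so that each right vertex is adjacent to at most $8dq$ of them. Relabel them as $1,\dots,p$.

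**Step 3.** Give each edge $(v,i)$ a vector $\sigma_{v,i}\in\{\pm1\}^q$. For $i>p$, use the vector of ones. For $i\le p$, use the columns of a Hadamard matrix of order $q$, each at most $8d$ times at any one right vertex $v$.

**Step 4.** Define $p\times N$ matrices, with $q$ rows for each right vertex, by
$$(B^0x)_v=\frac1{dq}\sum_{i\sim v}x_i\sigma_{v,i},\qquad B=B^0+\tfrac1{16}\,[\,I_p\ \ 0\,].$$

To carry out Step 2, apply Lemma 2.3 with $x_i=3\beta q$ to the adjacency matrix with a row of ones appended. This selects at least $3\beta qN-d-1\ge p$ vertices. At most $6dq+d+1\le8dq$ of them are adjacent to any right vertex. Discard the surplus.

**Proposition 4.1.** *The matrix $B$ is sparse and has the following properties.*

1. *The square matrix $B_{[p]}$ has an inverse of Euclidean norm at most $64$.*
2. *For each $S\subset[N]$ with $|S|\le\theta N$, one can compute in $O(|S|)$ operations a sparse matrix $Q$ such that $\|I-QB_S\|_1\le\frac14$ and $\|QB\|_1\le2$.*

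**Proof.** Sparsity is clear. Let $x$ be supported on $[p]$. Orthogonality of the Hadamard columns and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{i\sim v}x_i\sigma_{v,i}\Big\|_2^2\le8dq\sum_{i\sim v}x_i^2.$$
Summing over $v$ yields $\|B^0_{[p]}\|_2\le\sqrt{8/q}<3/64$. This proves (1).

For (2) we use the unique neighbor argument of [4, 19]. A nonempty set $S'\subset S$ has at least
$$2\cdot\tfrac{31}{32}d|S'|-d|S'|=\tfrac{15}{16}d|S'|$$
neighbors that are adjacent to exactly one of its elements. Some $i\in S'$ therefore has a set $\Gamma_i$ of at least $15d/16$ such neighbors. Start with $S'=S$, remove such an element, and repeat. The resulting sets $\Gamma_i$ are pairwise disjoint. Since all degrees are bounded, maintaining the neighbor counts costs $O(1)$ operations per removal.

Define
$$(Qy)_i=\frac d{|\Gamma_i|}\sum_{v\in\Gamma_i}\langle\sigma_{v,i},y_v\rangle,\qquad i\in S.$$
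Then $Q$ is sparse and $\|Q\|_1\le16/15$. It maps the part of the $i$th column of $B^0$ lying over $\Gamma_i$ to the $i$th unit vector. What remains of the $i$th column of $B$ has $\ell^1$ norm at most $\frac1{16}+\frac1{16}$. Thus $\|I-QB_S\|_1\le2/15$. Finally, $\|B\|_1\le17/16$ gives $\|QB\|_1\le2$. □

For the remaining rows, put $\lambda=\min(\theta/2,\varepsilon/4)$. Choose $j$ with $\lambda_j\le\lambda$, and set
$$D=8^j+1,\qquad W=\lceil8D^2/\varepsilon\rceil,\qquad b=DW.$$
Let $h$ be the least perfect square with $hW\ge N$. For large $N$,
$$hW\le2N,\qquad 2D^2h\le\varepsilon N/2.\tag{1}$$
Let $\pi_0$ be the identity on $[h]$, and let $\pi_1,\dots,\pi_{D-1}$ be the permutations of Lemma 2.2. The last parameter is a small rational number $\tau\in(0,1)$. It is chosen after all the other constants and depends only on $\varepsilon$.

**Construction Algorithm 2.**

**Step 1.** List the *positions* $(u,t)\in[h]\times[W]$ in the order $(1,1),\dots,(h,1),(1,2),\dots$. Assign the coordinates $p+1,\dots,N,1,\dots,p$, in this order, to the first $N$ positions.

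**Step 2.** Give the coordinate $i$ at position $(u,t)$ the $D$ *slots* $s=(i,a)$, $0\le a<D$. Define the coordinate, block, node and weight of such a slot by
$$i(s)=i,\qquad v(s)=\pi_a(u),\qquad\xi(s)=aW+t,\qquad w(s)=at+\mathbf 1_{\{i\le p\}}.$$

**Step 3.** Let the first $p$ rows of $\mathbf M$ be those of $B$. If $i>p$ has position $(v,j)$, let row $i$ be the linear functional
$$x\longmapsto\sum_{s:\,v(s)=v}\tau^{w(s)}\,\xi(s)^{j-1}\,x_{i(s)}.\tag{2}$$

We call (2) the $j$th *check* of block $v$. Since each $\pi_a$ is a permutation, the slots of a block have distinct nodes in $[b]$. Also $0\le w(s)\le b$. It follows that $\mathbf M$ is sparse. Among the first $m$ rows, block $v$ has the checks $1,\dots,r_v$, where $r_v\le W$ and
$$r_v\in\{r,r+1\},\qquad r=\lfloor(m-p)/h\rfloor.$$

**Proposition 4.2.** *If $\tau$ is small enough, then for every $m\ge p$ the leading $m\times m$ submatrix $T$ of $\mathbf M$ is invertible, and $\|T^{-1}\|_2\le C$.*

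**Proof.** Let $T_0$ be obtained from $T$ by keeping only the slots of weight zero in (2). These are the slots with $a=0$ and $i>p$. Hence $T_0$ is block upper triangular. Its first diagonal block is $B_{[p]}$. After a permutation, its second is the direct sum of the Vandermonde matrices $(t^{j-1})_{j,t\le r_v}$.

There are finitely many such Vandermonde matrices, and all are invertible. By Proposition 4.1, $\|T_0^{-1}\|_2\le C_1$ with $C_1$ independent of $\tau$. Bounding row and column sums gives $\|T-T_0\|_2\le C_2\tau$, with $C_2$ also independent of $\tau$. It suffices to take $C_1C_2\tau\le\frac12$. □

## 5. Recovery from erasures

Fix $m$ and an erasure set $\Lambda$ with $L=|\Lambda|\le m-\varepsilon N$. In this section we consider only slots of erased coordinates.

Suppose that each block $v$ has a nonnegative integer *price* $y(v)$. Define the *cost* of a slot and of a coordinate by
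$$\gamma(s)=w(s)+y(v(s)),\qquad\gamma(i)=\min_{s:\,i(s)=i}\gamma(s).$$
A slot is *tight* if $\gamma(s)=\gamma(i(s))$, and *nearly tight* if $\gamma(s)\le\gamma(i(s))+1$.

Multiply the checks of block $v$ by $\tau^{y(v)}$, and divide column $i$ by $\tau^{\gamma(i)}$. Then tight slots have weight zero, and every other slot carries a factor of at most $\tau$. A block with at most $r$ tight slots can therefore nearly solve for their coordinates. The next lemma shows that few checks are wasted on coordinates with several tight slots.

**Lemma 5.1.** *For any prices, there are at most $L+\varepsilon N/2$ nearly tight slots.*

**Proof.** Call two slots of the same coordinate *close* if their costs differ by at most one. Fix $u\in[h]$ and $a<a'$. For the coordinate at $(u,t)$, the costs of its slots $a'$ and $a$ differ by
$$(a'-a)t+y(\pi_{a'}(u))-y(\pi_a(u)).$$
This lies in $\{-1,0,1\}$ for at most three values of $t$. Hence there are at most $3\binom D2h\le2D^2h$ close pairs. A coordinate with $j$ nearly tight slots accounts for at least $j-1$ close pairs. The result follows from (1). □

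**Lemma 5.2.** *In $O(L)$ operations one can find prices in $\{0,\dots,b+1\}$ such that:*

1. *Every block of price at most $b$ has at most $r$ tight slots.*
2. *The set $\Lambda'=\{i\in\Lambda:\gamma(i)>b\}$ has at most $\theta N$ elements.*

**Proof.** Start with all prices zero. While some block has price at most $b$ and more than $r$ tight slots, raise its price by one. At most $DL$ blocks contain slots of erased coordinates. Thus there are at most $(b+1)DL$ raises, each requiring $O(1)$ updates. When the process stops, (1) holds.

Consider a block whose final price is positive. Just before its last raise it had at least $r+1$ tight slots. The cost of each of these slots then increased by one and never changed again. Costs of coordinates never decrease, so all these slots are nearly tight at the end.

Let $h_+$ be the number of blocks of positive price. Lemma 5.1 gives
$$(r+1)h_+\le L+\varepsilon N/2.$$
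On the other hand,
$$(1-\lambda)(r+1)h>(1-\lambda)(m-p)\ge m-p-\lambda N\ge L+\varepsilon N/2.$$
Therefore more than $\lambda h$ blocks have price zero.

Let $X$ be the set of $u\in[h]$ for which every block $\pi_a(u)$ has positive price. Lemma 2.2 gives $|X|\le\lambda h$. A coordinate at $(u,t)$ with $u\notin X$ has a slot in a block of price zero, so its cost is at most $b$. Consequently
$$|\Lambda'|\le\lambda hW\le2\lambda N\le\theta N.\qquad\square$$

We now recover the coordinates outside $\Lambda'$. Undoing the column scaling can magnify errors by $\tau^{-b}$. However, the coordinates in $\Lambda'$ enter the scaled equations with a factor of at most $\tau^{b+1}$, so their influence remains small.

Let $P$ be the coordinate projection of $\mathbb R^\Lambda$ onto $\mathbb R^{\Lambda'}$.

**Lemma 5.3.** *If $\tau$ is small enough, depending only on $\varepsilon$, then one can compute in $O(L)$ operations a sparse matrix $Z_1$ such that*
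$$\|Z_1M_\Lambda-(I-P)\|_1\le\tfrac1{12}.$$

**Proof.** Use the prices of Lemma 5.2. For each $i\in\Lambda\setminus\Lambda'$, choose a tight slot $s_i$, and let $v_i$ be its block. Since $y(v_i)\le\gamma(i)\le b$, this block has at most $r$ tight slots.

Let $\ell_i$ be the Lagrange polynomial that equals one at $\xi(s_i)$ and zero at the nodes of the other tight slots of $v_i$. Its degree is less than $r\le W$. The nodes are distinct integers in $[b]$, so $|\ell_i|\le b^W$ on $[b]$. Only finitely many polynomials can occur.

Let $z\in\mathbb R^\Lambda$, and put $\tilde z_i=\tau^{\gamma(i)}z_i$. Combine the first $r$ checks of $v_i$ using the coefficients of $\ell_i$, and multiply by $\tau^{y(v_i)}$. From $M_\Lambda z$ this produces
$$\phi_i=\sum_{s:\,v(s)=v_i}\tau^{\gamma(s)}\ell_i(\xi(s))\,z_{i(s)}=\tilde z_i+(E\tilde z)_i,$$
where
$$(E\tilde z)_i=\sum_{\substack{s:\,v(s)=v_i\\ s\text{ not tight}}}\tau^{\gamma(s)-\gamma(i(s))}\,\ell_i(\xi(s))\,\tilde z_{i(s)}.$$
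For $i\in\Lambda'$, let $\phi_i$ and row $i$ of $E$ be zero. Then
$$\phi=(I+E)\tilde z-P\tilde z.\tag{3}$$

Each coordinate has $D$ slots, and each block equals $v_i$ for at most $r$ indices $i$. Every exponent of $\tau$ in $E$ is at least one. Hence
$$\|E\|_1\le Drb^W\tau\le\kappa\tau,\qquad\kappa=b^{W+1}.$$
Choose $\tau$ so that $(\kappa^{b+1}+2)\tau\le\frac1{12}$, and set $K=\sum_{j=0}^b(-E)^j$. Then $\|K\|_1\le2$, and (3) gives
$$K\phi-\tilde z=-(-E)^{b+1}\tilde z-KP\tilde z.$$
We have $\|\tilde z\|_1\le\|z\|_1$. By the definition of $\Lambda'$, we also have $\|P\tilde z\|_1\le\tau^{b+1}\|z\|_1$. Therefore
$$\|K\phi-\tilde z\|_1\le(\kappa^{b+1}+2)\,\tau^{b+1}\|z\|_1.\tag{4}$$

Define $Z_1:\mathbb R^m\to\mathbb R^\Lambda$ by forming $\phi$ from its argument with the combinations above, and returning $\tau^{-\gamma(i)}(K\phi)_i$ for $i\notin\Lambda'$ and zero for $i\in\Lambda'$. Since $\gamma(i)\le b$ outside $\Lambda'$, (4) yields
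$$\|Z_1M_\Lambda z-(I-P)z\|_1\le(\kappa^{b+1}+2)\tau\|z\|_1\le\tfrac1{12}\|z\|_1.$$

Finally, $Z_1$ is built by boundedly many sums and products of sparse matrices with $L$ rows. It is therefore sparse and can be computed in $O(L)$ operations. □

**Proof of Theorem 3.2.** Fix $\tau$ small enough for Proposition 4.2 and Lemma 5.3. Let $Q$ be given by Proposition 4.1 for $S=\Lambda'$, and regard it as a map into $\mathbb R^\Lambda$. Let $\Pi$ select the first $p$ entries of a vector in $\mathbb R^m$, so that $\Pi M=B$. Put
$$Z=Z_1+Q(\Pi-B_\Lambda Z_1).$$
This matrix is sparse and can be computed in $O(L)$ operations. Moreover,
$$I-ZM_\Lambda=(I-QB_\Lambda)(I-Z_1M_\Lambda).$$
The second factor differs from $P$ by at most $\frac1{12}$ in $\ell^1$ norm. Proposition 4.1 gives $\|(I-QB_\Lambda)P\|_1\le\frac14$ and $\|I-QB_\Lambda\|_1\le3$. Thus $\|I-ZM_\Lambda\|_1\le\frac12$, and Lemma 3.3 proves (1) and (2).

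For (3), write $M=[\,T\ \ T'\,]$ with $T$ square, and set
$$\Theta f=(-T^{-1}T'f,\ f).$$
Its range is $\ker M$, and Proposition 4.2 gives the frame bounds. The singular values of $T$ lie in a fixed interval $[C^{-1},C]$. Hence the iteration
$$x\longmapsto x-C^{-2}T^*(Tx+T'f),$$
started at zero, converges to $-T^{-1}T'f$ with ratio at most $1-C^{-4}$. Each step takes $O(N)$ operations. □

**Remark 5.4.** The matrix protects the encoder in the sense of [15]. Let $n<N-m$, and let the sender choose any $(N-m-n)\times n$ matrix $H$. The frame with analysis operator $f\mapsto\Theta(Hf,f)$ is annihilated by $M$ and is decoded by reading the last $n$ coefficients. Neither $M$ nor the decoder depends on $H$. This means that they do not determine the encoder. It is not a claim about forgery.

## 6. Noise amplification

The $\ell^1$ bound controls dense random noise.

**Corollary 6.1.** *Let $\Delta$ be as in Theorem 3.2, and let $e$ be a random vector of mean zero. If its entries are uncorrelated, then $\mathbb E\|\Delta e\|_2^2\le C\,\mathbb E\|e\|_2^2$. If its covariance is at most $\sigma^2I$, then $\mathbb E\|\Delta e\|_2^2\le CL\sigma^2$.*

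**Proof.** Every column of $\Delta$ has Euclidean norm at most $\|\Delta\|_1$, which gives the first bound. Only $O(L)$ columns are nonzero, so $\|\Delta\|_{HS}^2\le CL$. This gives the second. □

For a frame and an erasure set, write $S_\Lambda=\sum_{j\notin\Lambda}g_jg_j^*$. Under white noise of unit variance, least squares reconstruction has mean square error $\operatorname{tr}S_\Lambda^{-1}$.

**Corollary 6.2.** *Fix $R,\rho>0$ with $R+\rho<1$. For all large $N$, there is a deterministic polynomial time construction of a Parseval frame of $N$ vectors for $\mathbb R^n$, $n=\lceil RN\rceil$, such that whenever $|\Lambda|\le\rho N$,*
$$\operatorname{tr}S_\Lambda^{-1}\le Cn,\qquad\|S_\Lambda^{-1}\|_2\le(\log N)^{O(\log\log\log N)}.$$

**Proof.** Apply Theorem 3.2 with $\varepsilon=(1-R-\rho)/3$ and $m=\lceil(\rho+\varepsilon)N\rceil$. Guruswami, Lee and Razborov [12] construct in deterministic polynomial time a subspace $X\subset\mathbb R^N$ of dimension $(1-o(1))N$ on which
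$$\sqrt N\|c\|_2\le\mathcal D\|c\|_1,\qquad\mathcal D=(\log N)^{O(\log\log\log N)}.$$
Let the analysis operator $V$ be an isometry of $\mathbb R^n$ into $X\cap\ker M$. For $c=Vf$,
$$\|c\|_2\le\frac{\mathcal D}{\sqrt N}\,(1+\|\Delta\|_1)\|c_{\Lambda^c}\|_1\le C\mathcal D\,\|c_{\Lambda^c}\|_2.$$
This proves the second bound.

Filling in the erased entries with $\Delta$ and then applying $V^*$ gives a left inverse of $f\mapsto(Vf)_{\Lambda^c}$. Its Hilbert–Schmidt norm is at most $\sqrt n+\|\Delta\|_{HS}$. The least squared Hilbert–Schmidt norm of a left inverse is $\operatorname{tr}S_\Lambda^{-1}$, so the first bound follows. □

We next give a lower bound that holds for all matrices. Suppose that the coordinates are partitioned into *packets* of size $\nu$. The case $\nu=1$ is that of individual erasures.

**Proposition 6.3.** *Let $M$ be a real $m\times N$ matrix, and let $L\le N$ be a positive multiple of $\nu$. Suppose that every union $\Lambda$ of $L/\nu$ packets has a recovery operator $\Delta_\Lambda$. Then the average of $\|\Delta_\Lambda\|_{HS}^2$ over these sets is at least*
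$$\frac{L(N-m)}{m-L+\nu}.$$

**Proof.** Let $\psi_1,\dots,\psi_N$ be the projections of the standard basis vectors onto the row space of $M$. They form a Parseval frame for that space. Choose $\Lambda$ uniformly, and choose $i$ uniformly in $\Lambda$. Let $S$ be $\Lambda$ with the packet of $i$ removed. Given $S$, the index $i$ is uniform outside $S$.

Row $i$ of $\Delta_\Lambda$ determines a vector $\omega$ in the row space of $M$ with $\omega_i=1$ and $\omega_j=0$ for $j\in\Lambda\setminus\{i\}$. The squared norm of that row is $\|\omega\|_2^2-1$. The existence of these vectors also shows that the $\psi_j$, $j\in\Lambda$, are independent.

Let $d_i$ be the distance from $\psi_i$ to the span of $\{\psi_j\}_{j\in S}$. Then $1\le\|\omega\|_2\,d_i$, and the Parseval property gives
$$\sum_{i\notin S}d_i^2=\operatorname{rank}M-|S|\le m-L+\nu.$$
By Jensen's inequality, $\mathbb E\|\omega\|_2^2\ge(N-L+\nu)/(m-L+\nu)$. Subtract one and multiply by $L$. □

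In particular, the bound $\|\Delta\|_{HS}^2\le CL$ for all sets of size $L$ forces $m-L+1\ge(N-m)/C$. The surplus of rows in Theorem 3.2 therefore cannot be dropped.

**Remark 6.4.** The norm $\|\Delta\|_2$ cannot be bounded for all erasure sets of the matrices in Theorem 3.2. A similar phenomenon for random sparse matrices was found in [13]. Suppose that $m\le(1-\varepsilon)N$. Some standard basis vector $x_0$ has a projection $x$ onto $\ker M$ with $\|x\|_2^2\ge\varepsilon$. The singular values of $M$ lie in $[C^{-1},C]$, so $x_k=(I-C^{-2}M^*M)^kx_0$ is within $(1-C^{-4})^k$ of $x$. Its support has size $e^{O(k)}$. Erasing this support forces $\|\Delta\|_2\ge\sqrt\varepsilon\,(1-C^{-4})^{-k}-1$.

When whole packets are erased, the bound of Proposition 6.3 can be approached. Here the redistribution method of [1] takes the place of the auction.

**Theorem 6.5.** *Let $0<\varepsilon<\mu<1$. There is a packet size $\nu$ such that, for $N=\nu h$ with $h$ a large perfect square, one can construct in deterministic polynomial time a sparse matrix $M$ with at most $\mu N$ rows and a partition of $[N]$ into packets with the following property. Every union $\Lambda$ of packets with $L=|\Lambda|\le(\mu-\varepsilon)N$ has a recovery operator satisfying*
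$$\|\Delta\|_{HS}^2\le\frac{L(1-\mu)N}{\mu N-L}+\varepsilon N.$$
*One can compute $\Delta x$ with $\ell^1$ error at most $2^{-k}\|x\|_1$ in $O(Lk)$ operations.*

**Proof.** Fix a small $\delta\le\varepsilon/6$. Let $\nu=8^j\ge2/\delta$, with $j$ to be chosen, and put $n_0=\lceil(1-\mu+\delta)\nu\rceil$. For a matrix $U$ with $\nu$ rows, let $U^S$ consist of the rows indexed by $S$.

We claim that for large $\nu$ there is an isometry $U:\mathbb R^{n_0}\to\mathbb R^\nu$ such that, whenever $|S|\ge n_0+\varepsilon\nu/2$,
$$\sigma_{\min}(U^S)>\alpha,\qquad\|U^{S^c}(U^S)^+\|_{HS}^2<\frac{n_0(\nu-|S|)}{|S|-n_0-1}+\delta\nu.\tag{5}$$
Here $^+$ denotes the pseudoinverse, and $\alpha>0$ is independent of $\nu$.

Take $U=G(G^*G)^{-1/2}$ with $G$ standard Gaussian. By [20], with probability tending to one, all singular values of all the matrices $G^S$ in question lie between two positive constant multiples of $\sqrt\nu$. This gives the first inequality.

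The left side of the second inequality equals $\operatorname{tr}((U^S)^*U^S)^{-1}-n_0$. Since $U^{S^c}(U^S)^+=G^{S^c}(G^S)^+$, the formula for the mean of an inverse Wishart matrix shows that its expectation is the displayed fraction. Replace the function $1/t$ in this trace by $1/\max(t,\alpha^2)$. This can only lower the expectation, and it changes nothing when the first inequality holds. By the Hoffman–Wielandt inequality, the new trace is $2\alpha^{-4}\sqrt\nu$-Lipschitz in $U$ for the Hilbert–Schmidt norm. Concentration on $SO(\nu)$ [16] bounds the probability of an upward deviation of $\delta\nu$ by $e^{-c\nu^2}$, with $c>0$ independent of $\nu$. A union bound over at most $2^\nu$ sets proves the claim.

The inequalities (5) are strict, so $U$ may be taken to consist of columns of a rational orthogonal matrix. It is fixed independently of $N$.

Let $B$ be given by Construction Algorithm 1, with length $n_0h$ and with $\delta$ in place of $\varepsilon$. Write vectors of this length as $x=(x_v)_{v\in[h]}$, with $x_v\in\mathbb R^{n_0}$. Consider the space
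$$\{(Ux_v)_{v\in[h]}:Bx=0\}.$$
It is the kernel of a sparse matrix with at most $(\nu-n_0)h+\delta N/4\le\mu N$ rows. Index the $\nu$ permutations of Lemma 2.2 as $\pi_1,\dots,\pi_\nu$, and place entry $a$ of block $v$ in packet $\pi_a(v)$.

Let $\rho=L/N$. Call a block *bad* if more than $(\rho+\delta)\nu$ of its entries are erased. By Lemma 2.2 and Chebyshev's inequality, at most $\lambda_j^2\delta^{-2}h$ blocks are bad. In every other block the surviving set $S$ satisfies
$$|S|-n_0-1\ge(\mu-\rho-3\delta)\nu\ge\varepsilon\nu/2.$$
There we recover $x_v$ with $(U^S)^+$, and the erased entries with $U^{S^c}(U^S)^+$. By (5), these rows contribute at most
$$N\left(\frac{(1-\mu+2\delta)(\rho+\delta)}{\mu-\rho-3\delta}+\delta\right)$$
to $\|\Delta\|_{HS}^2$. For small $\delta$ this is at most $N\rho(1-\mu)/(\mu-\rho)+\varepsilon N/2$, uniformly for $\rho\le\mu-\varepsilon$.

For large $j$, Proposition 4.1 and Lemma 3.3 recover the vectors $x_v$ of the bad blocks from the others. The operator $\Delta'$ that does this satisfies $\|\Delta'\|_{HS}^2\le C_\delta\lambda_j^2N$, with $C_\delta$ independent of $\nu$. Applying $U$ then restores the erased entries of the bad blocks. Their rows contribute at most $\alpha^{-2}C_\delta\lambda_j^2N$, which is below $\varepsilon N/2$ for large $j$.

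At most $L$ blocks contain erasures, and $\Delta'$ reads $O(L)$ further blocks. The running time follows from Lemma 3.3. □

## 7. Concluding remarks

We have shown that a deterministic sparse matrix can recover any set of erasures within $\varepsilon N$ of the Singleton bound. Its noise amplification is bounded in $\ell^1$ and in mean square, and its work per bit of accuracy is proportional to the number of erasures.

The constants obtained here are far too large for practical use, mainly because of the factor $\tau^{-b}$ in Lemma 5.3. It remains open whether a deterministic matrix can approach the constant of Proposition 6.3 for every set of individual erasures, as Theorem 6.5 does for packets. We also do not treat corrupted coefficients at unknown locations.

Finally, the proof of Corollary 6.2 applies to any subspace $X$ of small relative codimension. An explicit construction of such subspaces with bounded $\mathcal D$ is a long-standing open problem (cf. [5]). By Theorem 3.2, a solution would give explicit numerically erasure-robust frames, in the sense of [9], for every rate $R$ and every erasure proportion $\rho<1-R$.
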